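# A Short Proof of the Domain Pivot Criterion via Masked Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an outcome $Y$ is recorded under one configuration of a decision support system, while under another we record only features $X$ and auxiliary variables $Z$. Boeken, Zoeter and Mooij (2024) state that, given overlap, $\mathbb E[Y\mid X]$ in the second configuration is identifiable exactly when $\{X,Z\}$ is a *domain pivot*. We give a short proof. For necessity we place random signs along one open walk and evaluate a telescoping product. This single construction covers all graphs and all admissible pairs of domains. Read graph by graph, the original statement needs one correction: members of $Z$ that are ancestors of neither $X$ nor $Y$ must be dropped before the condition is checked. We show that the correction is unavoidable, and that the uncorrected condition characterises the validity of the identification formula.

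## 1 Introduction

A prediction that is shown to a decision maker can change the outcome it predicts. Switching on a decision support system (DSS), switching it off, or retraining it may therefore change $\mathbb E[Y\mid X]$. Boeken et al. (2024), henceforth BZM, ask when the new regression function can be found without new labels. Their main result (the proposition in their Section 2.4) answers this with a conditional independence: given $X$ and $Z$, the outcome should be independent of the deployment indicator $D$ and the parameters $\Theta$.

Sufficiency follows from the tower property. The work lies in necessity, where one must build two models that agree on the data and disagree on the answer. The following example contains the idea.

**Example 1.** Let $S_1,S_2$ be independent fair signs, that is, uniform on $\{-1,1\}$. An agent chooses a sign $S_0$, and the action $A$, a covariate $C$ and the outcome are
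$$A=S_0S_1,\qquad C=S_1S_2,\qquad Y=S_2AC .$$
The graph has $D\to A\leftrightarrow C\leftrightarrow Y$ and $A\to Y\leftarrow C$. Whatever the agent chooses, $(A,C)$ is uniform, while $Y=S_0$. Suppose the agent tosses a coin when the DSS is off and takes a fixed sign $\sigma$ when it is on. Labelled data from before deployment and unlabelled data from after deployment then say nothing about $\sigma$. Yet after deployment $Y=\sigma$.

**Contributions.** We show that Example 1 can be run along any relevant open walk. This proves necessity without a case analysis of the graph, a factorisation into districts, or an earlier non-identifiability result. The only graphical theorem we import is the global Markov property, and only for sufficiency. The argument also covers cases that the original proof omits (Appendix A.1).

### 1.1 Related work

The problem and the domain pivot criterion are due to BZM. The sufficiency argument is standard and is also theirs; compare Pearl and Bareinboim (2011).

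Parity models are a classical source of non-identifiability (Shpitser and Pearl, 2006), and BZM use one too. The construction closest to ours is that of Evans (2021), who sends a bit between two vertices while hiding it from all others. Cancelling shared random masks is also the idea of Chaum's (1988) protocol. Building a model along one open path is familiar from the completeness of d-separation (Geiger et al., 1990), and our walks are a form of the inducing paths of Verma and Pearl (1990). We claim none of these devices, only the short proof obtained by combining them. Appendix A.2 gives a comparison.

## 2 Causal modelling of the two domains

We use the setting of BZM. A structural causal model (SCM) has input variables $D\in\{0,1\}$ and $\Theta$, and endogenous variables $V\supseteq\{X,\hat Y,Y\}$. The outcome $Y$ is scalar, and the other variables may take values in Euclidean spaces of any dimension. The prediction $\hat Y$ is a function of $(X,\Theta)$, so no bidirected edge meets it. It has no effect when $D=0$.

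**Assumption 1.** The graph $G$ is an acyclic directed mixed graph with $\mathrm{Pa}(\hat Y)=\{X,\Theta\}$ and $\mathrm{Ch}(D)=\mathrm{Ch}(\hat Y)$. Every edge of its latent projection onto $\{X,\hat Y,Y,D,\Theta\}$ is one of
$$X\to\hat Y,\quad \Theta\to\hat Y,\quad \hat Y\to Y,\quad D\to Y,\quad X\to Y,\quad X\leftrightarrow Y .$$

Let $\mathrm{An}$ be the set of ancestors of $\{X,Y\}$, including $X$ and $Y$. Then
$$\text{no child of }Y\text{, and no child of }\Theta\text{ other than }\hat Y\text{, lies in }\mathrm{An}. \tag{1}$$
Indeed, the former would create a cycle or make $Y$ an ancestor of $X$. The latter would put $\Theta\to X$ or $\Theta\to Y$ in the projection.

### 2.1 Identifiability

Fix a source domain $(d',\theta')$ and a target domain $(d,\theta)$. The condition that BZM place on this pair amounts to
$$d\ne d'\text{ and }\theta=\theta',\qquad\text{or}\qquad d=d'=1\text{ and }\theta\ne\theta'. \tag{2}$$
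Write $\mathbb P_s$ and $\mathbb P_t$ for the laws under $\mathrm{do}(D=d',\Theta=\theta')$ and $\mathrm{do}(D=d,\Theta=\theta)$. Fix auxiliary variables $Z\subseteq V\setminus\{X,\hat Y,Y\}$.[^1]

Let $\mathcal M(G)$ consist of the SCMs with graph $G$ in which $Y$ is integrable in both domains and *overlap* holds: $\mathbb P_t(X,Z)\ll\mathbb P_s(X,Z)$. As in the proofs of BZM, a mechanism may ignore some of its arguments. Let $\mathcal M$ be the union of these classes over all $G$ satisfying Assumption 1.

**Definition 1 (Identifiability).** The target $\mathbb E_t[Y\mid X]$ is *identifiable* in a class of models if any two of its members that agree on $\mathbb P_s(X,Y,Z)$ and $\mathbb P_t(X,Z)$ also agree on $\mathbb E_t[Y\mid X]$, almost surely.

[^1]: Recording $\hat Y$ adds no case of interest. If $\theta=\theta'$, it is the same function of $X$ in both domains. If $\theta\neq\theta'$, overlap for $(X,\hat Y)$ forces the two predictors to agree almost surely, so the law of $(X,Y)$ does not shift.

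### 2.2 Domain pivots: sufficiency and necessity

**Definition 2 (Domain pivot).** In a given model, $\{X,Z\}$ is a *domain pivot*, written $Y\perp\!\!\!\perp D,\Theta\mid X,Z$, if one Markov kernel is a conditional law of $Y$ given $(X,Z)$ for all values of $(D,\Theta)$.

We write $\perp_G$ for d-separation. The global Markov property for models with input variables (Forré, 2021) states that $Y\perp_G D,\Theta\mid X,Z$ implies $Y\perp\!\!\!\perp D,\Theta\mid X,Z$ in every model with graph $G$.

Call a walk *open* given a set $W$ if its colliders are in $W$ and its non-colliders are not. A d-connecting path yields an open walk: at each collider outside $W$, go down a shortest directed path to $W$ and return.

**Theorem 3.** Let the domains satisfy (2), and put $Z_0=Z\cap\mathrm{An}$.

1. In every model of $\mathcal M$ with $Y\perp\!\!\!\perp D,\Theta\mid X,Z$,
$$\mathbb E_t[Y\mid X]=\int \mathbb E_s[Y\mid X,Z=z]\;\mathbb P_t(dz\mid X)\qquad \mathbb P_t\text{-a.s.} \tag{3}$$
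The target is therefore identifiable among these models.
2. The target is not identifiable among the models of $\mathcal M$ that violate this independence.
3. For each $G$ satisfying Assumption 1, the target is identifiable in $\mathcal M(G)$ if and only if $Y\perp_G D,\Theta\mid X,Z_0$.

Parts 1 and 2 are the result of BZM, read as a statement about the class $\mathcal M$. Part 3 is the stronger graph-by-graph statement at which their proof aims. When $Z\subseteq\mathrm{An}$, its condition is exactly theirs. The proof is in Appendix B.

## 3 Auxiliary variables that are not ancestors

In part 3 one cannot replace $Z_0$ by $Z$.

**Example 2.** Let $G$ have the edges $X\to\hat Y\leftarrow\Theta$ and $A\to Y\leftrightarrow B$, with both $D$ and $\hat Y$ pointing to both $A$ and $B$. Take $Z=\{A,B\}$. The walk $D\to B\leftrightarrow Y$ is open given $X,Z$. However, $Y\perp_G D,\Theta\mid X,A$, so the target is identified by discarding $B$ and applying (3) to $A$ alone.

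For general $Z$, the original condition decides whether (3) is correct as written.

**Proposition 4.** Let $Z$ be arbitrary. If $\theta=\theta'$, suppose that $\hat Y$ is the only child of $\Theta$. Then (3) holds throughout $\mathcal M(G)$ if and only if $Y\perp_G D,\Theta\mid X,Z$.

The proviso only excludes walks that start at $\Theta$, bypass the prediction, and carry no change between the two domains.

## 4 Discussion

Our two counterexample models have the same law of $(X,Z)$ in the source and the target. Hence no strengthening of overlap, not even equality of these laws, can replace the graphical condition. Their outcomes are signs and their target regressions are $g(X)$ and $-g(X)$ with $|g|=1$, which is the largest possible disagreement.

The proof uses the freedom, granted by BZM, to let variables be vectors. It makes no claim about classes in which all state spaces are fixed in advance.

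## Appendix A Relation to existing literature

### A.1 The original proof

BZM treat an edge $\hat Y\to Y$ with Gaussian models taken from an earlier proposition, whose verification has three cases. They treat the remaining graphs with a second family of models, built on a directed path $\hat Y\to Z_1\to\dots\to Z_n\to Y$ with $Z_1\leftrightarrow Y$.

Such a path need not exist. In Example 1, with $\hat Y\to A$ and $Z=\{A,C\}$, the only candidate for $Z_1$ is $A$, and there is no edge $A\leftrightarrow Y$. The second family also does not depend on $\Theta$, so it does not cover retraining ($d=d'=1$).

Below, one family replaces both. A direct edge gives a walk with no colliders, the confounded chain a walk with one, and Example 1 a walk with two. The verification is the same for any number.

### A.2 General identification theory and parity models

Correa and Bareinboim (2019) and Lee and Shpitser (2020) prove completeness results for general identification algorithms built on district factorisations. Part 3 of Theorem 3 is a criterion of the same kind, and we do not claim that it lies beyond that theory. Our proof needs none of it.

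Evans (2021, Proposition 6.2) works in the latent projection. He forms an intrinsic closure, chooses in it a bidirected spanning tree and a directed forest, and applies an independence lemma for parities. This achieves binary variables, which we do not need. We stay in $G$, use one walk, and give each transmitted sign its own coordinate. Crossing routes then cannot interfere, and nothing has to be lifted back from a projection.

## Appendix B Proofs

### Proof of Theorem 3

**Sufficiency.** The mean $h(X,Z)$ of the common kernel is a version of both $\mathbb E_s[Y\mid X,Z]$ and $\mathbb E_t[Y\mid X,Z]$. By overlap, every version of the former equals $h(X,Z)$ also $\mathbb P_t$-a.s. So (3) is the tower property, which proves part 1. Applying this to $Z_0$, with the Markov property, proves "if" in part 3.

**Necessity.** Suppose the separation in part 3 fails. Let $\pi$ be a shortest walk from $\{D,\Theta\}$ to $Y$ that is open given $X,Z_0$.

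*The walk.* By minimality, $\pi$ meets $\{D,\Theta,Y\}$ only at its ends. It avoids $\hat Y$: leaving by $\hat Y\leftarrow X$ would make $X$ a non-collider, and leaving by $\hat Y\to A$ would allow the shorter start $D\to A$. From any interior vertex, following the arrows of $\pi$ leads to a collider or to $Y$, so that vertex lies in $\mathrm{An}$. Hence no non-collider is in $\{X\}\cup Z$. By (1), $\pi$ starts with an edge $D\to A$ and ends with an arrowhead at $Y$.

Cut $\pi$ at its successive colliders $C_1,\dots,C_k$, where $k\geq0$, into pieces numbered $0,\dots,k$. Piece $0$ is directed away from $D$. In every other piece the arrows run outwards from a *top*, which is a non-collider or a bidirected edge.

*The models.* For $\sigma=\pm1$ define $M_\sigma$ as follows. Put $\hat Y=\mathbb 1\{\Theta=\theta\}$. By (2), $D\hat Y=d$ holds in the target and fails in the source. The mechanism of $A$, which is a child of both $D$ and $\hat Y$, computes
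$$S_0=\begin{cases}\sigma&\text{if }D\hat Y=d,\\ \text{an independent fair sign}&\text{otherwise.}\end{cases}$$
Let $S_1,\dots,S_k$ be independent fair signs, with $S_i$ exogenous noise at the top of piece $i$.

- **(a)** Each non-collider on piece $i$ stores $S_i$, thereby passing it along the arrows.
- **(b)** The collider $C_i$ stores $P_i=S_{i-1}S_i$.
- **(c)** Each $P_i$ is copied along a shortest directed path from $C_i$ to $\{X,Y\}$. This path is trivial if $C_i=X$. It avoids $\hat Y$, whose only parents are $X$ and $\Theta$.
- **(d)** $Y$ is $S_k$ times the product of those $P_i$ whose paths end at $Y$.

A vertex with several tasks uses one coordinate for each, and a vertex with none is constant. The only task of $Y$ is (d), so $Y$ is a scalar. These mechanisms respect $G$, and $\hat Y$ has no effect when $D=0$.

*The comparison.* The source law does not involve $\sigma$. Every coordinate of $(X,Z)$ is constant or one of the $P_i$. For either value of $S_0$, the map $(S_1,\dots,S_k)\mapsto(P_1,\dots,P_k)$ is a bijection of $\{\pm1\}^k$, so $(P_1,\dots,P_k)$ is uniform and independent of $S_0$. Thus $(X,Z)$ has the same law in both domains of both models. The two models therefore lie in $\mathcal M(G)$ and give the same data.

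Let $g(X)\in\{\pm1\}$ be the product of those $P_i$ whose paths end at $X$. Then
$$Y\,g(X)=S_k\prod_{i=1}^kS_{i-1}S_i=S_0,\qquad\text{so}\qquad \mathbb E_t[Y\mid X]=\sigma\,g(X).$$
The targets differ, which proves part 3.

Finally, $\mathbb E_s[Y\mid X,Z]=0$ and $\mathbb E_t[Y\mid X,Z]=\sigma g(X)$, so both models violate the independence. Taking any $G$ with the edge $D\to Y$ proves part 2. $\blacksquare$

### Proof of Proposition 4

"If" follows from the Markov property and part 1 of Theorem 3.

For the converse, take a shortest walk from $\{D,\Theta\}$ to $Y$ that is open given $X,Z$. As above, it avoids $\hat Y$ and meets $\{D,\Theta,Y\}$ only at its ends. Put $\hat Y=\mathbb 1\{\Theta=\theta\}$. The second vertex of the walk can tell the domains apart. It reads $D\hat Y$ if the walk starts at $D$. It reads $\Theta$ if the walk starts at $\Theta$, in which case $\theta\ne\theta'$ by the proviso.

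Let this vertex compute $S_0=1$ in the source and $S_0=-1$ in the target. Let $S_1,\dots,S_k$ be independent signs with mean $1/2$. Apply rules (a) and (b) only, and put $Y=S_k$. If $Y$ is now the top of the last piece, $S_k$ is its own noise.

In both domains $(P_1,\dots,P_k)$ takes every value in $\{\pm1\}^k$ with positive probability, so overlap holds. The product $q=P_1\cdots P_k$ is a function of $(X,Z)$, and $Y=S_0q$. The right side of (3) is therefore $\mathbb E_t[q\mid X]=-\mathbb E_t[Y\mid X]$. Since $\mathbb E_t[Y]=\mathbb E_t[S_k]\neq0$, equation (3) fails. $\blacksquare$
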